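# A Short Induction for the Lower Bounds on Learning from Counterexamples and Membership Queries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.**

Maass and Turán proved that learning a concept class $\mathcal C$ from equivalence and membership queries takes at least $\frac17\cdot\text{VC-dim}(\mathcal C)$ queries. We derive this theorem from one inequality: a class that can be learned with $q$ queries induces at most $2^q(3/2)^d$ subsets on any $d$ points. The inequality is proved by an induction of a few lines, which inspects only the first query of the learner and uses no earlier result. It yields the optimal constant $\log_2\frac43$, which is due to Auer and Long.

In the last section the same induction gives the theorem of Auer and Long on equivalence queries with arbitrary hypotheses, and with it the second general lower bound of Maass and Turán.

## 1. Introduction.

We consider the learning models of Angluin [A], in the notation of Maass and Turán [MT2]. A deterministic learner has to identify an unknown "target concept" $C_T$ from a known "concept class" $\mathcal C\subseteq 2^X$, where $X$ is finite. Two types of queries are available.

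- A "membership query" names some $y\in X$. The learner is told whether $y\in C_T$.
- An "equivalence query" names a "hypothesis" $H\subseteq X$. If $H=C_T$, the process ends. Otherwise the learner receives a "counterexample", which may be any point of the symmetric difference $H\Delta C_T$.

The final, correct hypothesis is not counted as a query (counting it could only make lower bounds easier). We call $\mathcal C$ "$q$-learnable" if some algorithm needs at most $q$ queries for every $C_T\in\mathcal C$ and every choice of counterexamples, and we set

$$\text{LC-ARB-MEMB}(\mathcal C):=\min\{q\mid \mathcal C\text{ is $q$-learnable}\}.$$

One obtains $\text{LC-MEMB}(\mathcal C)$ by admitting only hypotheses from $\mathcal C$. One obtains $\text{LC-ARB}(\mathcal C)$ by admitting all hypotheses but no membership queries. Both are at least $\text{LC-ARB-MEMB}(\mathcal C)$.

For $S\subseteq X$ let $\mathcal C\cap S:=\{C\cap S\mid C\in\mathcal C\}$ be the set of "traces" of $\mathcal C$ on $S$. The set $S$ is "shattered" if $\mathcal C\cap S=2^S$, and $\text{VC-dim}(\mathcal C)$ is the largest size of a shattered set. Logarithms are to base 2.

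The main theorem of [MT2] (Theorem 1 there, see also [MT3]) states that $\text{LC-MEMB}(\mathcal C)\ge\frac17\cdot\text{VC-dim}(\mathcal C)$. Its proof analyzes an adversary who keeps as many traces alive as possible. An entropy inequality provides a point at which the surviving traces are roughly balanced, as long as their number exceeds a threshold.

The simplest earlier proof that we know is that of Auer and Long [AL1], [AL2], which we outline from memory. From the given learner they construct a second one that asks no membership queries. It runs a growing pool of weighted copies of the first learner, splits a copy at each membership query, proposes the weighted majority of the hypotheses, and penalizes the copies that a counterexample refutes. An upper bound on the total weight is compared with a lower bound on the weight of the copy that has received only true answers. This bounds $\text{LC-ARB}(\mathcal C)$, and one concludes with the inequality $\text{LC-ARB}(\mathcal C)\ge\text{VC-dim}(\mathcal C)$ of Littlestone [L].

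Klasner and Simon [KS] give more general lower bounds, in terms of the capacity function and for queries with $k$ possible answers. We know their work only from its abstract and cannot compare methods. Their bounds may well include the inequality in our Lemma. The contribution of this paper is the proof, and we claim none of the bounds as new.

In section 2 we prove the main theorem without constructing either an adversary strategy or a second learner. No balanced point, weights or majority vote are needed, and LC-ARB does not occur. We split the class in two and add the bounds for the two parts. This pattern comes from the inductive proofs of the Sauer–Shelah lemma [Sa], [Sh], and is closest to Bhaskar's version of that lemma for trees ([B], Theorem 2.7). The difference is that we do the induction on the number of queries instead of a dimension, so that a membership query simply contributes a factor 2.

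In section 3 we replace the shattered set by a decision tree and obtain the lower bound in terms of LC-ARB. That section is not needed for the main theorem.

## 2. Counting Traces and the Vapnik-Chervonenkis Dimension.

One of the two answers to a membership query always preserves half of the traces on a set $S$. Nothing similar holds for equivalence queries. If $\mathcal C$ consists of the singletons of $S$, then every counterexample to $H=\emptyset$ reduces $|S|$ traces to one. We therefore examine a hypothesis at a single point $x\in S$. Where it is wrong, the learner can be made to spend a query. Where it is right, the learner spends nothing, but $x$ can still be removed from $S$.

**Theorem 1** ([MT2], with the constant of [AL1])**.** For every nonempty concept class $\mathcal C$,

$$\text{LC-MEMB}(\mathcal C)\ \ge\ \text{LC-ARB-MEMB}(\mathcal C)\ \ge\ \log\tfrac43\cdot\text{VC-dim}(\mathcal C)\ \ge\ \tfrac17\cdot\text{VC-dim}(\mathcal C).$$

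**Remarks.**

1. The constant $\log\frac43=2-\log 3=0.415\ldots$ is optimal. There are classes $\mathcal C_n$ with $\text{VC-dim}(\mathcal C_n)=n$ and $\text{LC-MEMB}(\mathcal C_n)\le(2-\log3)\,n+o(n)$ (see [MT1] and section 2 of [MT2]).
2. The proof uses only that a membership query has two possible answers. Like the method of [AL2], it therefore covers arbitrary yes/no questions about $C_T$.

**Proof of Theorem 1.** We bound the number of traces on an arbitrary set.

**Lemma.** If $\mathcal C$ is $q$-learnable and $S\subseteq X$ has $d$ elements, then

$$|\mathcal C\cap S|\le 2^q\left(\tfrac32\right)^d.$$

**Proof of the Lemma.** We use induction on $q+d$. We may assume that $|\mathcal C\cap S|\ge2$. Then $d\ge1$, and also $q\ge 1$, since no hypothesis is correct for two targets. Consider the first query of an algorithm $A$ that learns $\mathcal C$ with $q$ queries.

*Case I. It is a membership query.*

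Split $\mathcal C$ into two parts according to the answer. Each part is $(q-1)$-learnable, by continuing $A$ after that answer. Hence

$$|\mathcal C\cap S|\le 2\cdot2^{q-1}\left(\tfrac32\right)^d=2^q\left(\tfrac32\right)^d.$$

*Case II. It is a hypothesis $H$.*

Take any $x\in S$, and split $\mathcal C$ into the concepts that agree with $H$ at $x$ and those that do not. The first part is $q$-learnable, by $A$ itself. The second part is $(q-1)$-learnable, by continuing $A$ after the counterexample $x$. Each part is constant at $x$, so it has as many traces on $S$ as on $S-\{x\}$. Hence

$$|\mathcal C\cap S|\le\left(2^q+2^{q-1}\right)\left(\tfrac32\right)^{d-1}=2^q\left(\tfrac32\right)^d.\qquad\square$$

For a shattered set $S$ the Lemma reads $2^d\le2^q(3/2)^d$, that is, $q\ge d\log\frac43$. This proves Theorem 1. $\square$

## 3. Counting Leaves and Learning with Arbitrary Hypotheses.

In Case II the point $x$ was arbitrary, and the two parts were treated separately afterwards. So the points may just as well be supplied by a decision tree. This gives the following result.

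**Theorem 2** ([AL1])**.** For every nonempty concept class $\mathcal C$,

$$\text{LC-ARB-MEMB}(\mathcal C)\ge\log\tfrac43\cdot\text{LC-ARB}(\mathcal C).$$

**Proof.** A "decision tree of depth $d$" is a complete binary tree $T$ with $2^d$ leaves whose inner nodes are labeled by points of $X$. A concept $C$ "reaches" the leaf obtained by starting at the root and turning right at a node with label $x$ if and only if $x\in C$.

We claim that the concepts of a $q$-learnable class reach at most $2^q(3/2)^d$ leaves. Again we use induction on $q+d$. We may assume that at least two leaves are reached, so that $q,d\ge1$.

If the first query is a membership query, then each of the two parts from Case I reaches at most $2^{q-1}(3/2)^d$ leaves. If it is a hypothesis, split the class as in Case II, with $x$ the label of the root. Each part enters only one of the two subtrees of depth $d-1$. Thus the parts reach at most $2^q(3/2)^{d-1}$ and $2^{q-1}(3/2)^{d-1}$ leaves, respectively. In both cases the sum is $2^q(3/2)^d$, as claimed.

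Let $\ell(\mathcal C)$ be the largest depth of a decision tree in which every leaf is reached by some $C\in\mathcal C$, and set $\ell(\emptyset):=-1$. The claim gives

$$\text{LC-ARB-MEMB}(\mathcal C)\ge\log\tfrac43\cdot\ell(\mathcal C).$$

It remains to see that $\text{LC-ARB}(\mathcal C)\le\ell(\mathcal C)$. This is due to Littlestone [L], and we include his argument. Let $\mathcal D$ be the class of concepts in $\mathcal C$ that are consistent with the counterexamples so far. For each $x$, at most one of the classes $\{C\in\mathcal D\mid x\in C\}$ and $\{C\in\mathcal D\mid x\notin C\}$ has $\ell$-value $\ell(\mathcal D)$, since otherwise their trees could be joined under a root labeled $x$. Hence every counterexample to

$$H:=\bigl\{x\in X\ \big|\ \ell(\{C\in\mathcal D\mid x\in C\})=\ell(\mathcal D)\bigr\}$$

lowers $\ell(\mathcal D)$. Since $C_T\in\mathcal D$ throughout, this happens at most $\ell(\mathcal C)$ times. $\square$

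**Corollary** ([MT2], Theorem 3)**.** If $|\mathcal C|>1$, then

$$\text{LC-ARB-MEMB}(\mathcal C)\ge\frac{\text{LC-ARB}(\mathcal C)}{\log(1+\text{LC-ARB}(\mathcal C))}.$$

**Proof.** Write $q$ for the left side and $L:=\text{LC-ARB}(\mathcal C)$. Both are at least 1, which settles the case $L=1$. For $L\ge5$ the bound follows from Theorem 2, because $1/\log6<0.4<\log\frac43$.

For $2\le L\le4$ the right side is less than 2, so it suffices to exclude $q=1$. An algorithm that needs only one query either asks no membership query, or begins with one and then distinguishes at most two concepts. In both cases $L\le1$, a contradiction. $\square$

## REFERENCES

[A] D. Angluin, Queries and concept learning, Machine Learning, **2** (1988), 319-342.

[AL1] P. Auer and P. M. Long, Simulating access to hidden information while learning, Proc. of the 26th Annual ACM STOC 1994, 263-272; also ECCC Report TR00-067.

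[AL2] P. Auer and P. M. Long, Structural results about on-line learning models with and without queries, Machine Learning, **36** (1999), 147-181.

[B] S. Bhaskar, Thicket density, arXiv:1702.03956 (2017).

[KS] N. Klasner and H. U. Simon, General lower bounds on the query complexity within the exact learning model, Tech. Report; journal version in Discrete Applied Mathematics, **107** (2000).

[L] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning, **2** (1988), 285-318.

[MT1] W. Maass and Gy. Turán, On the complexity of learning from counterexamples, Proc. of the 30th Annual IEEE FOCS 1989, 262-267.

[MT2] W. Maass and Gy. Turán, On the complexity of learning from counterexamples and membership queries, Proc. of the 31st Annual IEEE FOCS 1990, 203-210.

[MT3] W. Maass and Gy. Turán, Lower bound methods and separation results for on-line learning models, Machine Learning, **9** (1992), 107-145.

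[Sa] N. Sauer, On the density of families of sets, J. of Combinatorial Theory (A), **13** (1972), 145-147.

[Sh] S. Shelah, A combinatorial problem; stability and order for models and theories in infinitary languages, Pacific J. of Mathematics, **41** (1972), 247-261.
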